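# No Learner Left Behind: The Sustainable Surplus Against Arbitrary No-Regret Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

In a repeated zero-sum game, the optimizer's *strategic surplus* is his cumulative payoff above the value. Recent work extracts such surplus from Follow-the-Regularized-Leader (FTRL). We determine how much can be *sustained*, that is, held at all large times, against a learner of whom only a regret bound is known.

Write that bound as $\sigma\varphi(t)\sqrt t$, where $\sigma$ is an explicit volatility of the game and $\varphi$ is large and slowly varying. In almost every game without a pure saddle point, the logarithm of the sustainable surplus is, up to a factor $1\pm\varepsilon$,
$$
\frac1{2\sqrt{2\pi}}\int_1^t\varphi(s)\,e^{-\varphi(s)^2/2}\,\frac{ds}{s}.
$$
Up to a constant factor, the same holds in every game with $\sigma>0$. Thus every learner with $O(\sqrt t)$ regret concedes polynomially growing surplus, and the learner can prevent divergence exactly when her regret bound passes Kolmogorov's integral test. The optimizer plays pure actions and risks one unit in total. For Matching Pennies we find the exact exponent at every regret constant above the optimal one. Finally, we obtain polynomial surplus without knowing the learner's algorithm or the payoff matrix.

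## 1 Introduction

A no-regret learner in a zero-sum game secures the value on average. Her cumulative loss can still be large. If $S_t$ is the optimizer's surplus and $\mathrm{Reg}_t$ is the learner's regret, the standard argument gives only
$$
\boxed{\,S_t\le \mathrm{Reg}_t\,}\tag{$\star$}
$$

Assos, Dagan and Daskalakis [ADD24] showed that surplus of order $\sqrt T$ can be collected from multiplicative weights. Su and Vlatakis-Gkaragkounis extended this to separable FTRL [SV26a], and then to pure actions, decaying step sizes and noisy scores [SV26b, SV26c]. These strategies are analyzed through the learner's update rule. The question behind [SV26a] is broader: it asks whether this vulnerability is structurally unavoidable. A theorem about FTRL leaves open whether another algorithm, with the same regret, escapes it.

**Deadlines and sustained surplus.** For a known deadline $T$, an argument from prediction with expert advice [EKMW08] adapts to games. Regret $O(\sqrt T)$ lets the optimizer end with surplus $\Omega(\sqrt T)$ (Proposition 4.5). This concerns a single date, and the strategy is allowed to fall far behind on the way.

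The alternating trap of [SV26a] has a stronger property: one strategy is ahead at every horizon and keeps its gains. We study this property for arbitrary learners.

> *How much surplus can an optimizer acquire and keep, if all he knows about the learner is her regret bound?*

The answer is generally much smaller than the regret. At regret $\rho\sqrt t$ it is a power of $t$ whose exponent depends on the constant $\rho$. It becomes bounded at the boundary in the law of the iterated logarithm.

### 1.1 Our Contributions

**1. The Integral Law.** We construct an optimizer that exploits every learner obeying a given regret bound, and a learner that limits every optimizer (Theorem 4.1). Both rates are governed by the integral $I(t)$ displayed in the abstract. In almost every game without a pure saddle point, they match in the leading constant of the exponent. Some values follow, with $\ln_k$ the $k$-fold logarithm.

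| Regret bound | $e^{I(t)}$ |
|---|---|
| $\sigma\varphi\sqrt t$, with $\varphi$ a large constant | $t^{\varphi e^{-\varphi^2/2}/(2\sqrt{2\pi})}$ |
| $\sigma\sqrt{2at\ln_2t}$, with $0<a<1$ | $\exp\big((\ln t)^{1-a+o(1)}\big)$ |
| $\sigma\sqrt{t(2\ln_2t+\ln_3t)}$ | $(\ln t)^{1/(2\sqrt\pi)+o(1)}$ |
| $\sigma\sqrt{t(2\ln_2t+3\ln_3t)}$ | $(\ln_2t)^{1/(2\sqrt\pi)+o(1)}$ |
| $\sigma\sqrt{t(2\ln_2t+(3+\varepsilon)\ln_3t)}$ | bounded |

We also identify the exceptional games, in which $O(\sqrt t)$ regret is compatible with bounded surplus. They are exactly the games in which every max-min strategy is a mixture of pure max-min strategies (Corollary 4.2).

**2. An Exact Exponent.** In Matching Pennies, the sustainable surplus against regret $\rho\sqrt t$ has exponent $\beta(\rho)$. This is Breiman's exponent for the survival of Brownian motion between the curves $\pm\rho\sqrt t$ (Theorem 4.3). It reaches $1/2$ exactly at the optimal anytime regret constant of [HLPR20].

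**3. Blind Extraction.** One optimizer, knowing only the dimensions of the game, earns polynomial surplus from every $O(\sqrt t)$-regret learner in every game without a pure max-min strategy (Theorem 4.4). He observes the learner's current mixed strategy and his own payoffs.

Appendix B compares these results with earlier work.

## 2 Preliminaries

The optimizer's payoff matrix is $A\in\mathbb R^{n\times m}$. Unless stated otherwise, we shift and rescale so that $\mathrm{Val}(A)=0$ and $|A_{ij}|\le1$. The set of max-min strategies is then $X^\star=\{x\in\Delta^n:A^\top x\ge0\}$. We fix a min-max strategy $y^\star$, so $Ay^\star\le0$.

We use the order of moves in [SV26a].

> **Protocol.** In each round $t=1,2,\dots$:
> 1. The learner chooses $y_t\in\Delta^m$.
> 2. The optimizer sees $y_t$, chooses $x_t\in\Delta^n$, and receives $x_t^\top Ay_t$.
> 3. The learner observes her payoff vector $g_t=-A^\top x_t$.

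A *play* is an infinite sequence of such moves. The scores, surplus and regret are
$$
G_t=\sum_{s\le t}g_s,\qquad S_t=-\sum_{s\le t}\langle y_s,g_s\rangle,\qquad \mathrm{Reg}_t=S_t+\max_jG_{t,j}.
$$
Since $\langle y^\star,g_t\rangle\ge0$, we have $\max_jG_{t,j}\ge0$, which gives $(\star)$.

**▶ The Learner.** She may know $A$ and may use any rule. We describe her regret by an *envelope*: a nondecreasing $C^1$ function $\varphi:[1,\infty)\to[1,\infty)$ with $t\varphi(t)^2\varphi'(t)\to0$. Every row of the table gives an envelope for large $t$. Integration yields $\varphi(t)^3=o(\ln t)$, so $e^{C\varphi(t)^2}=t^{o(1)}$ for each fixed $C$. Put
$$
I(t)=\frac1{2\sqrt{2\pi}}\int_1^t\varphi(s)e^{-\varphi(s)^2/2}\,\frac{ds}{s}.
$$

**▶ The Optimizer.** His resource is the variance he can put into a best-response score while playing optimally on average.

**Definition 1 (Volatility).** For each column $j$, let
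$$
\sigma_j^2=\max\Big\{\sum_ix_iA_{ij}^2:\ x\in X^\star,\ (A^\top x)_j=0\Big\},
$$
with $\sigma_j=0$ if the set is empty. The *volatility* is $\sigma=\max_j\sigma_j$. The game is *simple* if $\sigma>0$ and exactly one column attains it.

**Lemma 2.1.** *The following are equivalent:*

1. *$\sigma>0$;*
2. *$X^\star$ has a vertex that is not pure;*
3. *some $x\in X^\star$ has two best responses that differ on $\operatorname{supp}x$.*

*Moreover, Lebesgue-almost every matrix with $\sigma>0$ (before normalization) is simple.*

The third condition is the assumption under which [ADD24, SV26a] construct their alternating strategies. Proofs for this section and the next are in Appendix C.

## 3 Our Toolbox

### 3.1 From Supermartingales to Surplus

Fix $x^\star\in X^\star$. Expectations will refer to an imagined experiment in which rows $i_1,i_2,\dots$ are drawn independently from $x^\star$. The actual optimizer is deterministic.

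A *certificate* consists of functions $\Phi_t$ and events $E_t$ determined by $i_1,\dots,i_t$, together with numbers $k_t>0$. We require that for all large $t$, on $E_t$,
$$
\Phi_t\ge k_t,\qquad \Phi_{t+1}\ge0\ \text{ for every }i_{t+1}\in\operatorname{supp}x^\star,\qquad \mathbb E[\Phi_{t+1}\mid i_1,\dots,i_t]\le\Phi_t.
$$

**Lemma 3.1.** *(a) For each supermartingale $F$, some deterministic pure-action optimizer ensures $S_t\ge F_t-F_0$ for all $t$.*

*(b) Given countably many certificates for $x^\star$, one such optimizer ensures $S_t\ge-1$ for all $t$ and has the following property. If the events $E_t$ of a certificate hold for all large $t$, then $S_t\ge ck_t-1$ for some $c>0$ and all large $t$.*

Part (a) is a form of the derandomization principle of game-theoretic probability [MT14].

### 3.2 Hedging the Variance

Away from $X^\star$, the optimizer may produce variance larger than $\sigma^2$. The learner can recover this excess with a fixed portfolio of her own actions.

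**Lemma 3.2.** *There are $L\ge1$ and $y^{(1)},\dots,y^{(m)}\in\Delta^m$ such that, for every $x\in\Delta^n$ and $g=-A^\top x$,*
$$
g_j^2\le\sigma_j^2+L\langle2y^{(j)}-e_j,\,g\rangle\qquad\text{for all }j.
$$

### 3.3 A One-Step Expansion

Both players use potentials in the rescaled score. Let $\mathcal Lh=h''-uh'$ be the Ornstein–Uhlenbeck operator, and put
$$
H_h(u)=|h'(u)|+(1+|u|)|h''(u)|+\sup_{|v-u|\le1}|h'''(v)|.
$$

**Lemma 3.3.** *Let $h\in C^3(\mathbb R)$, $s>0$, $|G|\le t$ and $|g|\le1$. Put $u=G/(s\sqrt t)$ and $u^+=(G+g)/(s\sqrt{t+1})$. Then $u^+-u=O(t^{-1/2})$ and, for large $t$,*
$$
h(u^+)-h(u)=\frac{h'(u)\,g}{s\sqrt{t+1}}+\frac{h''(u)(g^2-s^2)}{2s^2t}+\frac{\mathcal Lh(u)}{2t}+O\big(t^{-3/2}H_h(u)\big).
$$
*The constants depend only on $s$.*

## 4 Main Results

### 4.1 Sustained Extraction: The Integral Law

**Theorem 4.1 (Integral Law).** *Suppose $\sigma>0$. Let $\kappa=1$ if the game is simple and $\kappa=m^{1+12/\sigma^2}$ otherwise. For each $\varepsilon\in(0,1)$ there is $\varphi_0=\varphi_0(A,\varepsilon)$ such that the following hold for every envelope with $\lim_t\varphi(t)>\varphi_0$.*

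**(A) Optimizer.** *A deterministic pure-action strategy keeps $S_t\ge-1$ on every play. On every play with $\mathrm{Reg}_t\le\sigma\varphi(t)\sqrt t+O(1)$, it achieves*
$$
S_t\ge c\,e^{(1-\varepsilon)I(t)}-1
$$
*for some $c>0$ and all large $t$. One strategy serves any countable family of such pairs $(\varepsilon,\varphi)$.*

**(B) Learner.** *There are a deterministic learner and a constant $C$ with $\mathrm{Reg}_t\le\sigma\varphi(t)\sqrt t+C$ on every play and for all $t$. On every play, either $S_t\le0$ infinitely often, or*
$$
S_t\le C'e^{(\kappa+\varepsilon)I(t)}
$$
*for some $C'$ and all $t$.*

The constants $c$ and $C'$ may depend on the play. Part (A) needs the regret bound only along the realized play. Part (B) allows the optimizer mixed actions, knowledge of the algorithm and unlimited debt.

**Corollary 4.2.**

1. *If $\sigma>0$, one optimizer keeps $S_t\ge-1$ always and achieves $S_t\ge t^c$ eventually on every play with $\mathrm{Reg}_t\le O(\sqrt t)$. Here $c>0$ depends only on the game and the regret constant.*
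2. *If $\sigma>0$ and $\varphi$ is any envelope, the optimizer can force $S_t\to\infty$ against all learners with regret at most $\sigma\varphi(t)\sqrt t+O(1)$ if and only if $I(\infty)=\infty$.*
3. *If $\sigma=0$, some learner has $O(\sqrt t)$ regret and keeps $S_t\le1$ on every play.*

The first item covers regret matching, optimistic methods and swap-regret algorithms whenever their regret is $O(\sqrt t)$. Part (B) shows that the sustained $\sqrt t$ rate obtained against FTRL in [SV26c] is avoidable. A learner with $O(\sqrt t)$ regret can make the sustainable exponent arbitrarily small.

**Proof sketch.** Complete proofs are in Appendices D and E.

*Step 1: The optimizer bets on a rare event.* If $S_t\ge-1$, low regret forces the scores to stay below $\sigma\varphi(t)\sqrt t+O(1)$. Under independent equilibrium play, this has probability roughly $e^{-I(t)}$. Lemma 3.1 converts those odds into surplus.

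*Step 2: The learner insures against the same event.* She tilts slightly away from $y^\star$, so that she recovers the entire surplus if a score reaches the boundary. Her insurance premiums compound at rate about $I'(t)$. Lemma 3.2 makes the insurance valid against all mixed actions.

*Step 3: The learner recovers after a crossing.* She runs Hedge to preserve her regret bound. She then mixes Hedge increasingly with $y^\star$ until the surplus is small enough to insure again.

### 4.2 Matching Pennies: The Exact Exponent

For $\rho>0$, let $2\beta(\rho)$ be the first Dirichlet eigenvalue of $-\mathcal L$ on $(-\rho,\rho)$. The function $\beta$ is continuous and strictly decreasing. Equivalently, $\rho$ is the first positive zero of Kummer's function $u\mapsto M(-\beta,\frac12,\frac{u^2}2)$. Let $\rho_\star\approx1.307$ solve $\beta(\rho_\star)=\frac12$.

**Theorem 4.3.** *Let $A=\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$.*

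**(A)** *One optimizer keeps $S_t\ge-1$ always and, for every $\rho>0$, achieves $S_t\ge t^{\beta(\rho)-o(1)}$ on every play with $\mathrm{Reg}_t\le\rho\sqrt t+O(1)$.*

**(B)** *For every $\rho>\rho_\star$ and $b>\beta(\rho)$, there is a learner with $\mathrm{Reg}_t\le\rho\sqrt t+O(1)$ uniformly over plays such that, on each play, either $S_t\le2$ infinitely often or $S_t\le O(t^b)$.*

By $(\star)$, part (A) rules out every regret constant $\rho<\rho_\star$. So the anytime lower bound of [HLPR20] is the point at which the sustainable surplus would outgrow the regret.

### 4.3 Blind Extraction and Partial Feedback

Call an optimizer *blind* if he knows only $n$ and $m$, sees $y_t$ before choosing a row $i_t$, and afterwards observes only the number $(Ay_t)_{i_t}$.

**Theorem 4.4.** *There is a deterministic blind optimizer with the following properties for every $A\in[-1,1]^{n\times m}$, with surplus measured above $t\,\mathrm{Val}(A)$. He always keeps $S_t\ge-4nm$. If $A$ has no pure max-min strategy, then on every play with $\mathrm{Reg}_t\le O(\sqrt t)$ he achieves $S_t\ge t^c$ for some $c>0$ and all large $t$.*

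For comparison, we record the deadline bound. It is a game version of known results for experts [Cov67, EKMW08].

**Proposition 4.5.** *Let $\sigma,\rho>0$ and let $\xi$ be standard normal. For each $T$, some optimizer achieves*
$$
S_T\ge\big(\mathbb E(\sigma\xi-\rho)_+-o(1)\big)\sqrt T
$$
*on every play with $\mathrm{Reg}_T\le\rho\sqrt T$.*

Theorems 4.3 and 4.4 and Proposition 4.5 are proved in Appendix F.

*Remark (Bandit feedback).* Consider a randomized learner, with any feedback, whose expected regret obeys the relevant bound on every fixed row sequence. Her mean strategy, as a function of the preceding rows, is a deterministic learner with that regret. An optimizer who knows her algorithm can run our strategies against this mean. The result is a fixed row sequence on which the surplus bounds hold in expectation.

In particular, optimally tuned EXP3 concedes expected surplus $\Omega(\sqrt T)$ whenever $\sigma>0$. This rules out the "cancellation hypothesis" raised in [SV26a].

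**Epilogue.** In games with positive volatility, a regret guarantee below Kolmogorov's boundary creates growing surplus, whatever algorithm provides the guarantee. The choice of algorithm affects how much is lost, and Theorem 4.1 gives the smallest possible rate.

## Appendix A. Limitations

1. **Sharpness.** At a fixed regret constant, we determine the exponent exactly only for Matching Pennies. In simple games the relative error tends to zero as that constant grows. In other games a factor $\kappa$ remains.
2. **Asymptotics.** The game is fixed while $t\to\infty$. The exponents can be very small, and we do not optimize the time at which growth begins.
3. **Information.** The learners we construct know $A$. The blind optimizer uses exact observations and exact arithmetic. Every optimizer here sees or computes the learner's current mean strategy. A deterministic optimizer needs some such access: otherwise a learner could simulate him, best-respond, and switch to Hedge at her first misprediction.

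## Appendix B. Related Work

**Strategizing against learners.** This literature begins with [BMSW18, DSS19]. The closest zero-sum results are [ADD24, SV26a, SV26b, SV26c]. They extract larger surplus from particular families of algorithms. Our optimizer applies to all learners with a given regret bound, and our learner shows that the smaller rate is necessary at this level of generality.

**Regret versus safety.** Trade-offs between regret and loss against a baseline are studied in [EKMW08, KP11, Koo13, AP13, ZR26] and applied to zero-sum games in [MSS+25]. These works control worst-case loss. Sustained surplus is a different quantity, as Proposition 4.5 and Theorem 4.1(B) show together.

**Boundary crossing.** The integral test is classical [Erd42]. Survival probabilities for moving boundaries are studied in [Bre67, Uch80]. Hermite and hypergeometric potentials appear in online learning in [AP13, HLPR20].

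**Game-theoretic probability.** The method behind Lemma 3.1(a) is that of [MT14], and [SMT14] proves the integral test by a betting strategy. The qualitative divergence in Corollary 4.2(2) can be deduced from these ideas once regret is read as a boundary constraint. Our contribution is that connection, the growth rate in matrix games, and the matching learners. The learners must stay in the simplex, handle off-equilibrium variance, and retain their regret bound through arbitrarily many crossings. The first step of Lemma 3.2 is a polyhedral error bound in the spirit of [Hof52].

## Appendix C. Details Omitted from Sections 2 and 3

### C.1 Proof of Lemma 2.1

Suppose all vertices of $X^\star$ are pure. Then each $x\in X^\star$ is supported on nonnegative rows. Hence $(A^\top x)_j=0$ forces column $j$ to vanish on $\operatorname{supp}x$, and $\sigma=0$.

Conversely, suppose $\sigma=0$ and $x\in X^\star$ has two support points $i,i'$. Every tight column vanishes on the support, so $x\pm\delta(e_i-e_{i'})\in X^\star$ for small $\delta$. Thus $x$ is not a vertex.

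If $\sigma=0$, all best responses to $x\in X^\star$ vanish on its support, so they agree there. Conversely, suppose they agree there. The strategy $y^\star$ is supported on these columns, and $(Ay^\star)_i=0$ for $i\in\operatorname{supp}x$. So they all vanish there. If this holds for every $x\in X^\star$, then $\sigma=0$.

Almost every matrix is nondegenerate. It then has a unique equilibrium with supports of a common size $k$, its best responses are exactly the support columns, and $(x^\star,\mathrm{Val})$ solves a nonsingular linear system in the support submatrix. For $k\ge2$ and distinct support columns $j,j'$, the difference $\sigma_j^2-\sigma_{j'}^2$ is a rational function of that submatrix. It is nonzero at $(k\,\mathrm{Id}-\mathbf1\mathbf1^\top)\operatorname{diag}(1,\dots,k)$, where $\sigma_j^2=j^2(k-1)$. Its zero set therefore has measure zero. ∎

### C.2 Proof of Lemma 3.1

(a) In round $t$, choose $i\in\operatorname{supp}x^\star$ maximizing
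$$
(Ay_t)_i-F_t(i_1,\dots,i_{t-1},i)+F_{t-1}.
$$
The $x^\star$-average of this expression is nonnegative, so its maximum is too. Summing over rounds gives the claim.

(b) Fix a certificate and a time $\tau$ from which its conditions hold. Let $\zeta$ be the first $t\ge\tau$ at which $E_t$ fails. Put $F^\tau_t=1$ if $t\le\tau$ or $\zeta=\tau$. Otherwise put $F^\tau_t=\Phi_{\min(t,\zeta)}/\Phi_\tau$. This is a nonnegative supermartingale starting at $1$.

Let $F$ be a convex combination of these processes with positive weight on every certificate and every such $\tau$. It is finite, because its mean is at most $1$ and every finite sequence in $\operatorname{supp}x^\star$ has positive probability. If $E_t$ holds for all $t\ge\tau$, then $F^\tau_t\ge k_t/\Phi_\tau$ for these $t$. Apply (a) to $F$. ∎

### C.3 Proof of Lemma 3.2

Write $\gamma(x)=\max_kg_k\ge0$ and $D_j(x)=\gamma(x)+(\gamma(x)-g_j)\ge0$. If $D_j(x)=0$, then $x\in X^\star$ and $g_j=0$, so $\sum_ix_iA_{ij}^2\le\sigma_j^2$.

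The polytopes $\{x\in\Delta^n:g_k=\gamma(x)\}$ cover $\Delta^n$, and $D_j$ is affine on each. Checking their finitely many vertices gives $L\ge1$ with
$$
\sum_ix_iA_{ij}^2\le\sigma_j^2+LD_j(x)\qquad\text{for all }x,j.
$$
Equivalently,
$$
\min_{x\in\Delta^n}\max_{y\in\Delta^m}\Big[\sigma_j^2+L\langle2y-e_j,-A^\top x\rangle-\sum_ix_iA_{ij}^2\Big]\ge0.
$$
The bracket is affine in each variable. The minimax theorem gives one $y^{(j)}$ that works for all $x$. Finally, $g_j^2\le\sum_ix_iA_{ij}^2$ by Jensen's inequality. ∎

### C.4 Proof of Lemma 3.3

Since $|u|\le\sqrt t/s$,
$$
u^+-u=\frac g{s\sqrt{t+1}}-\frac u{2t}+O(t^{-3/2}),\qquad (u^+-u)^2=\frac{g^2}{s^2t}+O\big((1+|u|)t^{-3/2}\big).
$$
Insert these into Taylor's formula with third-order remainder. ∎

## Appendix D. Details Omitted from Section 4.1: The Optimizer

In this appendix and the next, constants are chosen in the following order. First $\delta\in(0,\frac13]$ is small in terms of $A$ and $\varepsilon$. Next $\varphi_0$ is large in terms of $A$ and $\delta$. Last, $t$ is large in terms of all of these and $\varphi$.

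Both proofs use a function $h$ obtained from a smooth source $r$ by
$$
h'(u)=e^{u^2/2}\int_{-\infty}^ur(v)e^{-v^2/2}\,dv=\int_0^\infty r(u-z)\,e^{uz-z^2/2}\,dz.\tag{1}
$$
Then $\mathcal Lh=r$. If $c_r=\int_{\mathbb R}r(v)e^{-v^2/2}dv$ is positive and finite, then
$$
h(u)\sim c_r\,\frac{e^{u^2/2}}u,\qquad(\ln h)'(u)\sim u\qquad(u\to\infty).\tag{2}
$$
For both choices below, $H_h$ is bounded on $u\le0$ and is $O(e^{u^2})$ on $u\ge0$. The remainder in Lemma 3.3 is therefore $o(1/t)$, uniformly over $u\le2\varphi(t)$.

### Proof of Theorem 4.1(A)

Fix $x^\star$ and $j$ attaining $\sigma$ in Definition 1, and put $u_t=G_{t,j}/(\sigma\sqrt t)$. Under independent draws from $x^\star$, the increments of $G_{t,j}$ have mean $0$ and variance $\sigma^2$.

**Step 1: The test function.** Fix a smooth $q\ge1$ with $q(v)=-v$ for $v\le-2$ and $q(v)=e^{v^2/2}/v^2$ for $v\ge2$. Take $r=1+\delta q$ and $h(0)=0$. Then $h$ is increasing and $c_r=\sqrt{2\pi}+O(\delta)$.

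For $u\le-2$, we have $h'(u)=\delta+\int_0^\infty e^{uz-z^2/2}dz$, which bounds $H_h$ on the negative axis. Together with (2), it also gives
$$
|h(u)|\le Cq(u)\quad(u\le0),\qquad h(u)\le C(1+u)q(u)\quad(u\ge0).\tag{3}
$$

**Step 2: The potential.** Set $K_1=1$ and
$$
N_t=(1+\delta)h(\varphi(t)),\qquad 1-\frac{K_t}{K_{t+1}}=\frac1{2tN_{t+1}},\qquad\Phi_t=K_t\Big(1-\frac{h(u_t)}{N_t}\Big).
$$
The recursion is well defined because $N_t\ge h(1)>1$. By (2) and the envelope condition,
$$
0\le2t\,(N_{t+1}/N_t-1)=o(1/\varphi(t)).\tag{4}
$$

Let $E_t$ be the event $G_{t,j}\le\sigma\varphi(t)\sqrt t+t^{1/4}$. On $E_t$, both $u_t$ and $u_{t+1}$ are at most $\varphi(t)+O(t^{-1/4})$. By (2), their images under $h$ are at most $(1+\delta/2)h(\varphi(t))$ for large $t$. Hence $\Phi_t\ge\delta K_t/4$ and $\Phi_{t+1}\ge0$.

**Step 3: The drift.** On $E_t$, Lemma 3.3 gives
$$
\mathbb E[h(u_{t+1})\mid\text{past}]=h(u_t)+\frac{r(u_t)+o(1)}{2t}.
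$$
Substituting the recursion for $K_t$,
$$
\frac{2tN_{t+1}}{K_{t+1}}\,\mathbb E[\Phi_{t+1}-\Phi_t\mid\text{past}]
=-\frac{h(u_t)}{N_t}+2t\Big(\frac{N_{t+1}}{N_t}-1\Big)h(u_t)-\delta q(u_t)+o(1).
$$

If $u_t\le0$, the second term on the right is nonpositive. By (3), the first is at most $\delta q(u_t)/2$ once $\varphi_0$ is large.

If $u_t\ge0$, the first term is nonpositive. By (3) and (4), the second is $o(1)\,q(u_t)$.

Since $q\ge1$, the drift is negative in both cases for large $t$. Thus $(\Phi_t,E_t,\delta K_t/4)$ is a certificate.

**Step 4: The growth rate.** Use the optimizer of Lemma 3.1(b). Since $S_t\ge-1$, the regret bound gives
$$
G_{t,j}\le\mathrm{Reg}_t-S_t\le\sigma\varphi(t)\sqrt t+O(1).
$$
So $E_t$ holds for all large $t$, and $S_t\ge cK_t-1$ eventually. The integrand defining $I$ is nonincreasing, so (2) yields
$$
\ln K_t\ge\sum_{s<t}\frac1{2sN_{s+1}}\ge(1-O(\delta))I(t)-O(1).
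$$
This proves the bound for small $\delta$. All these certificates use the same $x^\star$, so Lemma 3.1(b) also handles countably many pairs $(\varepsilon,\varphi)$. ∎

## Appendix E. Details Omitted from Section 4.1: The Learner

### E.1 Proof of Theorem 4.1(B)

The learner starts her clock at a large $t_0$, with $G_{t_0}=0$ and $S_{t_0}=0$. We prove $\mathrm{Reg}_t\le\sigma\varphi(t)\sqrt t$ on this clock. Shifting back changes this bound and $I(t)$ by $O(1)$.

She cycles through three phases: *insurance*, *reset* and *dilution*.

**Step 1: Parameters.** Choose scales $s_j\ge\sigma_j$ and weights $w_j$ as follows.

- If the game is not simple, take $s_j=\sigma$ and $w_j=m^{12/\sigma^2}$ for all $j$.
- If it is simple, with maximizing column $j^\star$, take $s_{j^\star}=\sigma$ and $w_{j^\star}=1+\delta$. For $j\ne j^\star$, take $s_j=\max\{\sigma_j,3\sigma/4\}<\sigma$ and $w_j=\delta/m$.

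Put $w=\sum_jw_j\le\kappa+2\delta$. Since $\sigma>0$ implies $m\ge2$, we have $w_j>1$ whenever $s_j=\sigma$.

Take $U\ge2w/\min_jw_j$ and a smooth $r:\mathbb R\to[-U,1]$ that is nondecreasing on $(-\infty,U]$ and satisfies
$$
r(v)=e^v\ \ (v\le-U-1),\qquad r(v)=1\ \ (|v|\le U),\qquad r(v)=-U\ \ (v\ge U+1).
$$
Choose $U$ large enough that $\int_{-\infty}^ur(v)e^{-v^2/2}dv\ge(1-\delta)\sqrt{2\pi}$ for all $u\ge U$.

Define $h$ by (1) and $h(-\infty)=0$. It is positive and increasing. It is convex on $(-\infty,U]$ by the second formula in (1). It is convex on $[U,\infty)$ because there $h'\ge1$ and $h''=uh'+r\ge0$.

For $u\le-U-1$, we have $h'(u)=e^u\int_0^\infty e^{(u-1)z-z^2/2}dz$. So the derivatives of $h$ decay exponentially there, and $h''\le Ch'$. Elsewhere $h'$ is bounded away from zero and $h''\le uh'+1$. Thus
$$
0\le h''(u)\le C(1+u_+)h'(u)\qquad\text{for all }u.\tag{5}
$$
Finally, put
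$$
u_{t,j}=\frac{G_{t,j}}{s_j\sqrt t},\qquad N_t=h(\varphi(t)),\qquad Z_t=\frac1{N_t}\sum_jw_jh(u_{t,j}).
$$

**Step 2: Insurance.** This phase starts at a time $\tau$ with
$$
S_\tau\le\tau^{3/8},\qquad\max_jG_{\tau,j}\le\tfrac12\sigma\varphi(\tau)\sqrt\tau+1.\tag{6}
$$
These conditions hold at $t_0$. The phase ends at the first time that $Z_t\ge1$. Define
$$
K_\tau=2\tau^{3/8},\qquad1-\frac{K_t}{K_{t+1}}=\frac{(1+3\delta)w}{2tN_t}.
$$
For large $\varphi_0$, induction gives $K_t\le2t^{3/8}$. We will maintain
$$
S_t\le K_t(1-Z_t).\tag{7}
$$
By (6), $u_{\tau,j}\le\frac34\varphi(\tau)$ for all $j$. So $Z_\tau\le\frac12$ by (2), and (7) holds initially.

While $Z_t<1$, we have $h(u_{t,j})<h(\varphi(t))/w_j$. By (2), this gives $u_{t,j}\le\varphi(t)+1$ for all $j$, and $u_{t,j}\le\varphi(t)-\ln w_j/(2\varphi(t))$ when $s_j=\sigma$. One step changes $u_{t,j}$ by $O(t^{-1/2})$. Throughout the phase, including its last time, we therefore have
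$$
u_{t,j}\le\varphi(t)-\frac{\ln w_j}{3\varphi(t)}\quad(s_j=\sigma),\qquad u_{t,j}\le\varphi(t)+2\quad(s_j<\sigma).\tag{8}
$$
Every score is thus at least $c\sqrt t/\varphi(t)$ below $\sigma\varphi(t)\sqrt t$, for a fixed $c>0$. Since (7) gives $S_t\le2t^{3/8}$, it implies the regret bound in this phase.

To maintain (7), the learner plays $y_{t+1}=v+(1-\|v\|_1)y^\star$, where
$$
v=\frac{K_{t+1}}{N_t}\sum_jw_j\left[\frac{h'(u_{t,j})}{s_j\sqrt{t+1}}\,e_j+\frac{L\,h''(u_{t,j})}{2s_j^2t}\,(2y^{(j)}-e_j)\right].
$$
By (5) and (8), $v\ge0$ and $\|v\|_1\le t^{-1/8+o(1)}$. So this is a valid mixed strategy for large $t$.

Apply Lemmas 3.2 and 3.3, using $h''\ge0$, $\langle y^\star,g_{t+1}\rangle\ge0$ and $N_{t+1}\ge N_t$. This gives
$$
\langle y_{t+1},g_{t+1}\rangle\ge K_{t+1}(Z_{t+1}-Z_t)-\frac{K_{t+1}}{2tN_t}\sum_jw_j\big(r(u_{t,j})+\delta\big).\tag{9}
$$
We claim that the last sum is at most $(1+3\delta)w(1-Z_t)$.

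- If some $u_{t,j}\ge U+1$, the sum is at most $-Uw_j+2w\le0$.
- Otherwise $Z_t\le wh(U+1)/N_t\le\delta$. The sum is then at most $(1+\delta)w\le(1+3\delta)(1-\delta)w$.

By the claim and the recursion for $K_t$, the right side of (9) is at least
$$
K_{t+1}(Z_{t+1}-Z_t)-(K_{t+1}-K_t)(1-Z_t)=K_t(1-Z_t)-K_{t+1}(1-Z_{t+1}).
$$
This proves (7) at time $t+1$. In particular, **the surplus is nonpositive whenever an insurance phase ends.**

**Step 3: Reset.** Suppose insurance ends at $\tau_1$. Put
$$
\rho=\sigma\varphi(\tau_1),\qquad\eta_t=\frac\rho{4\sqrt t},\qquad P_t=\frac1{\eta_t}\ln\sum_je^{\eta_tG_{t,j}},\qquad d_t=\sqrt{t+1}-\sqrt t.
$$
Then $P_t\ge\max_jG_{t,j}\ge0$. Let $p_{t+1}$ be the Hedge distribution, with $p_{t+1,j}\propto e^{\eta_{t+1}G_{t,j}}$.

Changing $\eta_t$ to $\eta_{t+1}$ raises the soft maximum by at most $(\eta_{t+1}^{-1}-\eta_t^{-1})\ln m$. Hoeffding's lemma then gives
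$$
P_{t+1}-P_t\le\langle p_{t+1},g_{t+1}\rangle+\frac{\eta_{t+1}}2+\frac{4\ln m}\rho\,d_t\le\langle p_{t+1},g_{t+1}\rangle+\frac\rho3\,d_t,\tag{10}
$$
provided $\rho^2\ge48\ln m$.

We next check that $P_{\tau_1}\le\rho\sqrt{\tau_1}$. Writing $\varphi=\varphi(\tau_1)$, this is equivalent to
$$
\sum_j\exp\Big(\frac{\sigma\varphi}4\,(s_ju_{\tau_1,j}-\sigma\varphi)\Big)\le1.
$$
By (8), each term with $s_j=\sigma$ is at most $w_j^{-\sigma^2/12}$. In the non-simple case this equals $1/m$. In the simple case it is a constant below $1$, and all other terms tend to zero as $\varphi_0\to\infty$. The inequality follows in both cases.

During reset the learner plays $p_{t+1}$. Since $S_{\tau_1}\le0$, inequality (10) yields
$$
\mathrm{Reg}_t\le S_t+P_t\le\rho\sqrt{\tau_1}+\tfrac\rho3\big(\sqrt t-\sqrt{\tau_1}\big)\le\rho\sqrt t.
$$
For $t\ge16\tau_1$, the same calculation gives $S_t+P_t\le\rho\sqrt t/2$. The phase ends at the first $\tau_2\ge16\tau_1$ with $S_{\tau_2}>0$, if there is one.

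**Step 4: Dilution.** Keep $\rho$, $P_t$ and $p_t$ from Step 3. Put
$$
Q_t=\tfrac\rho2\sqrt t-P_t\le\tfrac\rho2\sqrt t,\qquad\theta_t=(\tau_2/t)^{1/6}.
$$
The learner plays $\theta_{t+1}p_{t+1}+(1-\theta_{t+1})y^\star$. By (10),
$$
S_{t+1}-S_t\le\theta_{t+1}\big(Q_{t+1}-Q_t-\tfrac\rho6d_t\big).
$$
Concavity of the cube root gives $\theta_t-\theta_{t+1}\le\theta_{t+1}d_t/(3\sqrt t)$. Hence $(\theta_t-\theta_{t+1})Q_t\le\theta_{t+1}\rho d_t/6$. Starting from $S_{\tau_2}\le Q_{\tau_2}$, induction yields
$$
S_t\le\theta_tQ_t\le\tfrac\rho2\,\tau_2^{1/6}\,t^{1/3}.
$$

The phase ends at the first $t\ge\tau_2$ with $S_t\le t^{3/8}$. This time is finite because $\frac13<\frac38$.

Whenever $S_t>0$ in this phase, we have $Q_t>0$. Then $\max_jG_{t,j}\le P_t<\rho\sqrt t/2$ and $\mathrm{Reg}_t\le Q_t+P_t=\rho\sqrt t/2$. This applies at $\tau_2$ and at every time before the last. Scores move by at most $1$ per round, so (6) holds at the last time, and a new insurance phase begins.

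**Step 5: Conclusion.** The regret bound holds in all three phases. If infinitely many insurance phases end, or a reset lasts forever, then $S_t\le0$ infinitely often. Otherwise some insurance phase lasts forever. In that phase $S_t\le K_t$, and (2) gives
$$
\ln K_t\le\sum_{s=\tau}^{t-1}\frac{(1+3\delta)w}{2sN_s}+O(1)\le(1+O(\delta))\,w\,I(t)+O(1).
$$
For small $\delta$, the coefficient of $I(t)$ is at most $\kappa+\varepsilon$. ∎

### E.2 Proof of Corollary 4.2

For item 1, apply Theorem 4.1(A) with $\varepsilon=\frac12$ to all constant integer envelopes above $\varphi_0$. For each of them, $I(t)$ is a positive multiple of $\ln t$.

For item 2, a bounded envelope has $I(\infty)=\infty$ and is covered by item 1. For an unbounded envelope, both parts of Theorem 4.1 apply.

For item 3, let $\sigma=0$ and $\eta=1/L$. Lemma 3.2 gives
$$
e^{\eta g_j}\le1+\eta g_j+\eta^2g_j^2\le1+2\eta\langle y^{(j)},g\rangle.
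$$
Divide time into blocks of lengths $2^k$, $k\ge1$. Within block $k$, let $\hat G$ be the score vector and $\Gamma$ the learner's payoff, both counted from the start of the block. Put $a_k=\eta2^{-k}/m$ and
$$
W=1+a_k\sum_je^{\eta\hat G_j},\qquad y=\frac1W\Big(y^\star+a_k\sum_je^{\eta\hat G_j}y^{(j)}\Big).
$$
When she plays $y$, one round multiplies $W$ by at most $1+2\eta\langle y,g\rangle$. Hence $2\eta\Gamma\ge\ln W-ma_k$. It follows that
$$
\Gamma\ge-2^{-k},\qquad\max_j\hat G_j-\Gamma\le\Gamma+O(k).
$$

Once $\Gamma\ge B_k:=\sqrt{2^{k+1}\ln m}$, she switches to a fresh copy of Hedge for the rest of the block. That copy has regret at most $B_k$, and so loses at most $B_k$ by $(\star)$.

Every prefix of block $k$ therefore has surplus at most $2^{-k}$ and regret $O(B_k+k)$. Summing over blocks proves the claim. ∎

## Appendix F. Details Omitted from Sections 4.2 and 4.3

### F.1 Proof of Theorem 4.3

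Write $G_t=(B_t,-B_t)$ and $u_t=B_t/\sqrt t$, so that $\mathrm{Reg}_t=S_t+|B_t|$.

Let $f_\rho$ be the even, positive first eigenfunction on $(-\rho,\rho)$. It satisfies
$$
(e^{-u^2/2}f_\rho')'=-2\beta(\rho)e^{-u^2/2}f_\rho.
$$
Thus $f'_\rho<0$ on $(0,\rho]$, and $f''_\rho=uf'_\rho-2\beta(\rho)f_\rho\le0$ on $[-\rho,\rho]$.

**Part (A).** Take positive rationals $\rho_1<\rho_2$ and $b<\beta(\rho_2)$. Let $x^\star$ be uniform, $E_t=\{|u_t|\le\rho_1\}$ and $\Phi_t=t^bf_{\rho_2}(u_t)$. On $E_t$, for large $t$, both $\Phi_t$ and $\Phi_{t+1}$ are at least $ct^b$ for a fixed $c>0$. Lemma 3.3 gives
$$
\mathbb E[\Phi_{t+1}-\Phi_t\mid\text{past}]=t^{b-1}\big((b-\beta(\rho_2))f_{\rho_2}(u_t)+o(1)\big)<0.
$$
Apply Lemma 3.1(b) to all these certificates.

If $\mathrm{Reg}_t\le\rho\sqrt t+O(1)$, then $S_t\ge-1$ implies $\limsup|u_t|\le\rho$. So the events of every certificate with $\rho_1>\rho$ hold eventually. Continuity of $\beta$ gives the claim.

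**Part (B).** We may assume $b<\frac12$. Choose $\rho'<\rho$ with $\beta(\rho')<b$, put $\delta=\rho-\rho'$, and normalize $f'_{\rho'}(\rho')=-1$. Define
$$
f(u)=\begin{cases}f_{\rho'}(u)+\delta,&|u|\le\rho',\\ \rho-|u|,&|u|\ge\rho'.\end{cases}
$$
This function is $C^1$, concave and $1$-Lipschitz, and it lies below $\rho-|u|$. For $a\in\{b,\frac12\}$, both pieces satisfy $\mathcal Lf+2af\ge2b\delta$.

Convolve $f$ with a smooth even probability density supported on $[-b\delta,b\delta]$, and call the result $h$. Exchanging this convolution with multiplication by $u$ changes the term $uf'$ by at most $b\delta$. Therefore
$$
h''\le0,\qquad|h'|\le1,\qquad h(u)\le\rho-|u|,\qquad\mathcal Lh+2ah\ge b\delta.\tag{11}
$$
Also $h(0)>0$, and $h(u)=\rho-|u|$ for $|u|\ge\rho$. In particular, $H_h$ and $h-uh'$ are bounded.

Start the clock at a large $t_0$, as in Appendix E, and put $Q_t=\sqrt t\,h(u_t)$. Then $|Q_{t+1}-Q_t|\le2$. Set $\theta_{t_0}=1$ and
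$$
\theta_{t+1}=\begin{cases}1,&Q_t\le2,\\ \theta_t\,\big(t/(t+1)\big)^{1/2-b},&Q_t>2.\end{cases}
$$
At every time, either $\theta_t=1$ or $Q_t\ge0$. Hence $\theta_tQ_t\le Q_t$. The learner plays so that
$$
y_{t+1,1}-y_{t+1,2}=-\theta_{t+1}h'(u_t).
$$

We show by induction that $S_t\le\theta_tQ_t$. This holds at $t_0$ because $h(0)>0$. Let $a=\frac12$ if $Q_t\le2$ and $a=b$ otherwise, and put $k=\theta_{t+1}\sqrt{t+1}$. In both cases the induction hypothesis gives $S_t\le k\,(t/(t+1))^a\,h(u_t)$.

Write $g=B_{t+1}-B_t$. By Lemma 3.3, (11) and $g^2\le1$,
$$
h(u_{t+1})-\Big(\frac t{t+1}\Big)^ah(u_t)\ge\frac{h'(u_t)\,g}{\sqrt{t+1}}+\frac{b\delta}{2t}-O(t^{-3/2})\ge\frac{h'(u_t)\,g}{\sqrt{t+1}}.
$$
Since $S_{t+1}-S_t=\theta_{t+1}h'(u_t)g$, multiplying by $k$ completes the induction.

It follows that $\mathrm{Reg}_t\le Q_t+|B_t|\le\rho\sqrt t$. If $Q_t\le2$ infinitely often, then $S_t\le2$ infinitely often. Otherwise $\theta_t=O(t^{b-1/2})$, and $S_t\le O(t^b)$. ∎

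### F.2 Proof of Theorem 4.4

For each row $i$, the optimizer maintains a subspace $V_i\subseteq\mathbb R^m$ on which he knows the map $y\mapsto(Ay)_i$. Initially $V_i=\{0\}$. If $y_t\notin V_i$ for some $i$, he plays such a row and adds $y_t$ to its subspace. There are at most $nm$ of these exploration rounds, and each costs at most $2$.

The other rounds form at most $nm$ consecutive stretches. During a stretch, $y_t$ lies in the fixed polytope $Y=\Delta^m\cap\bigcap_iV_i$. The optimizer knows the game $A'$ whose columns are $Av$, for $v$ a vertex of $Y$. Each $y_t$ is a mixed strategy of that game, and $\mathrm{Val}(A')\ge\mathrm{Val}(A)$.

If $A'$ has a pure max-min row, he plays it throughout the stretch. Otherwise $A'$ has positive volatility by Lemma 2.1. He then starts the strategy of Corollary 4.2(1) for the normalized game $(A'-\mathrm{Val}(A'))/2$. Every prefix of a stretch costs at most $2$, so $S_t\ge-4nm$.

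Now suppose $A$ has no pure max-min strategy and $\mathrm{Reg}_t\le O(\sqrt t)$. Consider the last, infinite stretch. If he played a pure max-min row $i$ of $A'$ there, he would receive at least $\mathrm{Val}(A)>\min_jA_{ij}$ in each round. The learner's regret would then grow linearly, which is a contradiction.

So he is running the strategy of Corollary 4.2(1). The columns of $A'$ are mixtures of columns of $A$. Hence the learner's regret in $A'$ over this stretch is at most $\mathrm{Reg}_t+O(1)$. His surplus above $\mathrm{Val}(A')$ grows polynomially, and therefore so does his surplus above $\mathrm{Val}(A)$. ∎

### F.3 Proof of Proposition 4.5

Take $x^\star$ and $j$ attaining $\sigma$, and put $R=\rho\sqrt T$. Apply Lemma 3.1(a) to
$$
F_t=-\mathbb E\big[(G_{T,j}-R)_+\mid i_1,\dots,i_t\big].
$$
With $\pi=-F_0$, this gives $S_T\ge\pi-(G_{T,j}-R)_+$.

If $G_{T,j}>R$, then $\pi>0$ and $\mathrm{Reg}_T\ge S_T+G_{T,j}\ge R+\pi$, contrary to assumption. Hence $G_{T,j}\le R$ and $S_T\ge\pi$. The central limit theorem and bounded second moments give $\pi/\sqrt T\to\mathbb E(\sigma\xi-\rho)_+$. ∎
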